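# Good Continuation Separates Finely Digitized Crossing Curves Down to the Critical Smoothness √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** How smooth must curves be before each can be followed through a drawing in which they repeatedly meet? We consider a fixed number of independent Gaussian contours. They are graphs over $n$ columns with common endpoints, and their energy is the squared derivative of fractional order $s$, where $1<s<3/2$. They are seen only through their curve indicator random field (CIRF), digitized with pixel height $\delta$. For fixed $\delta$, the expected number of ambiguous junctions grows as a power of $n$. We prove that if $\delta$ is below a constant depending only on $s$, there is a sharp threshold at $s=\sqrt2$. Above it, a filter that selects the smoothest reading of the image recovers every contour, to within any fixed fraction of its amplitude, with probability tending to one and in time polynomial in $n$. Below it, every estimator fails with probability bounded away from zero. For two contours and $1/n\le\delta\le\delta_0(s,\epsilon)$, the optimal failure probability is $\min\{1,\delta n^{1-s^2/2}\}$ up to factors $O(n^\epsilon)$, and the filter attains this rate. The case $s=\sqrt2$ and recovery from coarse pixels are left open.

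## 1 Introduction

Does a drawing determine its strokes? August [1] modeled an ideal image of curves by the CIRF, the superposition of their local times, and derived Volterra filters that estimate it in noise. In experiments those filters separate crossing contours. Their derivation uses the fact that smooth curves rarely return in the space of positions and directions, and August proposed that this gives the Gestalt principle of good continuation a computational role.

Even a perfect estimate of the CIRF, however, only records where the ink is. When two contours share a pixel they may have crossed or merely touched, and one wrong decision exchanges their identities from there on. Good continuation says to prefer the smoothest interpretation. We ask when that advice is correct.

We use contours of fractional smoothness $s$, lying between the random walk ($s=1$) and the small-angle form of Mumford's direction process ($s=2$) [14]. The main contribution is a polynomial-time filter that separates any fixed number of such contours for every $s\in(\sqrt2,3/2)$, provided the pixel height $\delta$ is a small enough constant. We match it with a lower bound for all estimators, which rules out $s\in(1,\sqrt2)$ and identifies the error exponent for two contours as $\delta$ becomes small. The precise statements are in §5.

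Three features of this answer deserve comment. First, the threshold is not the point at which junctions disappear. Two contours share about $\delta n^{3/2-s}$ pixels on average, on both sides of $\sqrt2$. Second, the filter need not be right at every junction. We show that, away from the endpoints, its mistakes come in tight groups of even size, which cancel. Third, the threshold is a condition of self-avoidance. For integer $s$, the Markov chain formed by a curve and its first $s-1$ differences returns to zero after $r$ steps with density of order $r^{-s^2/2}$. The same quantity, written as a determinant, controls the problem for fractional $s$, and it is summable exactly when $s>\sqrt2$.

Two lines of earlier work are closest. The first concerns limits of inference for curves and tracks. Thresholds for finding one faint curve in clutter are studied in [13, 16, 17], and thresholds for matching two sets of points in [5, 10]. Kunisky and Niles-Weed [10] observe that, for Brownian particles on a line, tracking errors appear to be driven by collisions however fine the sampling. They also ask what can be gained by processing all frames together. In our model detection is free, and the deciding evidence comes from all length scales at once.

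The second line is statistical mechanics. Our pruning of errors adapts the contour method of Fröhlich and Spencer [7] for the Ising chain with inverse-square interactions. Small $\delta$ plays the part of the strong nearest-neighbor coupling in Imbrie and Newman [9]. Here the interactions are random, of both signs, and generated by the curves being estimated. Garban and Sepúlveda [8] found a related transition in reconstructing a free field from its fractional part. Our lower bound borrows the truncation under a size-biased law that Berestycki [3] uses for multiplicative chaos.

## 2 A Prior on Images of Crossing Curves

Fix $1<s<3/2$ and put
$$H:=s-\tfrac12,\qquad \Delta:=s^2/2 .$$
Intervals are intervals of integers. Through §4.2, the constants $c,C>0$ depend only on $s$ unless we say otherwise. The *energy* of a finitely supported $f:\mathbb Z\to\mathbb R$ is
$$\mathcal E(f):=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{\mathrm i\varphi}|^{2s}\,|\hat f(\varphi)|^2\,d\varphi=\sum_{i,j}A_{ij}f_if_j. \tag{1}$$
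Here $A_{ij}=(-1)^{i-j}\binom{2s}{s+i-j}$, so $|A_{ij}|\le C|i-j|^{-2-2H}$ for $i\neq j$.

For finite $S\subset\mathbb Z$, let $A_S$ be the corresponding submatrix. Let $\mu_S$ be the centered Gaussian law with inverse covariance $A_S$, with samples extended by zero off $S$. A *contour* is a sample of $\mu:=\mu_{[1,n]}$. It is a discrete fractional Gaussian field [12] with Hurst exponent $H$ and amplitude of order $n^H$.

Let $X^1,\dots,X^{\mathcal N}$ be independent contours, where $\mathcal N\ge2$ is fixed. For a pixel height $0<\delta\le1$, the *digital curves* are $Y^a_t:=\delta\lfloor X^a_t/\delta\rfloor$. Their states are the positions and directions $R^a_t:=(t,\,Y^a_t,\,Y^a_{t+1}-Y^a_t)$.

**Definition 1 (after [1]).** *The CIRF of these curves is the field whose value at a state $i$ is*
$$U_i:=\sum_{a=1}^{\mathcal N}\sum_{t=0}^{n}\mathbb 1\{R^a_t=i\}.$$

Thus $U$ is the unlabeled drawing of $\mathcal N$ polygons. To describe the prior, write $\omega_i(\rho):=\max_{|j-i|\le\rho}|x_j-x_i|$ for the oscillation of a sequence $x$.

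**Proposition 1.** *Let $S$ be finite and $x\sim\mu_S$.*

*(a) $D_r:=\det A_{[1,r]}$ satisfies $cr^{2\Delta}\le D_r\le Cr^{2\Delta}$.*

*(b) For all $i,j\in\mathbb Z$ and $u,\rho>0$, we have $\mathbb E(x_i-x_j)^2\le C|i-j|^{2H}$ and $\mathbb P\{\omega_i(\rho)>u\rho^H\}\le Ce^{-cu^2}$.*

*(c) For $T\subset S$, we have $\mathbb P\{|x_t|\le\delta\ \ \forall t\in T\}\le(C\delta)^{|T|}$. Also, $\operatorname{Var}x_t\ge c\operatorname{dist}(t,\mathbb Z\setminus S)^{2H}$.*

*Proof.* (a) The pure Fisher–Hartwig determinant is known exactly [4]:
$$D_r=\prod_{k=1}^r\frac{\Gamma(k)\Gamma(k+2s)}{\Gamma(k+s)^2}.$$
Its $k$-th factor is $1+s^2/k+O(k^{-2})$.

(b) The variance of $x_i-x_j$ is the supremum of $(f_i-f_j)^2/\mathcal E(f)$ over $f$ supported in $S$. By Cauchy–Schwarz this is at most
$$\frac1{2\pi}\int_{-\pi}^\pi|1-e^{\mathrm i(i-j)\varphi}|^2\,|1-e^{\mathrm i\varphi}|^{-2s}\,d\varphi\le C|i-j|^{2H}.$$
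Dudley's bound and Gaussian concentration [11] give the tail estimate.

(c) Since $A_S\le4^sI$, every marginal has covariance at least $4^{-s}I$, which bounds its density. For the variance, let $d=\operatorname{dist}(t,\mathbb Z\setminus S)$ and $f_j=(1-|j-t|/d)_+$. Then $|\hat f(\varphi)|\le\min\{d,\,C/(d\varphi^2)\}$, so $\operatorname{Var}x_t\ge1/\mathcal E(f)\ge cd^{2H}$. ∎

We also need a discrete Hardy inequality of fractional order (compare [6]).

**Proposition 2.** *Let $f$ be supported in a finite set $S$. Put $\theta_k:=f_k-f_{k-1}$ and $d_k:=1+\operatorname{dist}(k,\mathbb Z\setminus S)$. Then*
$$\sum_k\left(d_k^{\,1-2H}\theta_k^2+d_k^{\,-1-2H}f_k^2\right)\le C\,\mathcal E(f).$$

*Proof.* Let $\gamma=s-1\in(0,\frac12)$, so that $1-2H=-2\gamma$. Take two consecutive points of $\mathbb Z\setminus S$, translated to $0$ and $v$, and set
$$\Sigma:=\sum_{1\le l<k\le v}(\theta_k-\theta_l)^2(k-l)^{-1-2\gamma}.$$
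By Parseval's identity, the sum of $\Sigma$ over all such gaps is at most $C\mathcal E(f)$, because $\sum_{h\ge1}h^{-1-2\gamma}|1-e^{\mathrm ih\varphi}|^2\le C|\varphi|^{2\gamma}$. By reflection, it suffices to bound the terms with $1\le k\le v$ by $C\Sigma$, with $k$ in place of $d_k$.

Let $\bar\theta_k=f_k/k$ be the mean of $\theta_1,\dots,\theta_k$, and let $e_k=k^{-\gamma}(\theta_k-\bar\theta_k)$. Jensen's inequality gives $\sum e_k^2\le\Sigma$. Since $\bar\theta_v=0$ and $\bar\theta_l-\bar\theta_{l-1}=(\theta_l-\bar\theta_l)/(l-1)$,
$$k^{-\gamma}|\bar\theta_k|\le2k^{-\gamma}\sum_{k<l\le v}l^{\gamma-1}|e_l|.$$
As $\gamma<\frac12$, Schur's test with weights $k^{-1/2}$ shows that this kernel is bounded on $\ell^2$. Hence
$$\sum k^{-1-2H}f_k^2=\sum k^{-2\gamma}\bar\theta_k^2\le C\Sigma.$$
The bound on the slopes follows from $k^{-\gamma}\theta_k=e_k+k^{-\gamma}\bar\theta_k$. ∎

## 3 Estimating the Curves from the CIRF

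### 3.1 The Readings

A *reading* of $U$ is an $\mathcal N$-tuple of digital curves whose CIRF is $U$. Matching edges between consecutive columns shows that the readings are exactly the tuples
$$\widehat Y^a_t=Y_t^{\pi_t(a)},\qquad 1\le t\le n, \tag{2}$$
where the $\pi_t$ are permutations and $\pi_{t+1}\pi_t^{-1}$ only permutes curves of equal height in column $t$.

A column where two digital curves have equal height is a *junction* of that pair. A column $t\in[1,n-1]$ with $\pi_{t+1}\ne\pi_t$ is a *switch*. Cancelling some switches, while keeping the other permutations $\pi_{t+1}\pi_t^{-1}$, gives another reading.

### 3.2 The Loss

The distance between two families of curves is the uniform distance, minimized over relabelings. Fix a tolerance $\eta>0$. An estimate *fails* if its distance from $(X^1,\dots,X^{\mathcal N})$ exceeds $\eta n^H$. We write $\mathrm{err}^*$ for the least failure probability of any estimator based on $U$, with no limit on computation.

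### 3.3 The Filter

Good continuation asks for the reading of least total energy. To make the search tractable we sample distant columns coarsely, as tree codes do for long-range forces [2].

Fix an integer $g\ge3$. For $1\le i<j\le n$, let $h$ be the largest power of two not exceeding $\max\{1,(j-i)/g\}$, and let $p(i,j):=h\lfloor i/h\rfloor$. Then
$$0\le i-p(i,j)\le(j-i)/g. \tag{3}$$
Define the quadratic form
$$\mathcal E_g(f):=2\sum_{1\le i<j\le n}A_{ij}\,f_{p(i,j)}f_j .$$
We omit the diagonal of (1), since its total is the same for every reading.

**Definition 2.** *The good continuation filter returns a reading that minimizes $\sum_a\mathcal E_g(\widehat Y^a)$. Its failure probability is $\mathrm{err}_g$.*

**Proposition 3.** *For fixed $g$ and $\mathcal N$, the filter takes polynomially many arithmetic operations in $n$.*

*Proof.* Build one reading by joining edges from left to right, and parameterize the others relative to it as in (2). The objective is a sum of terms, each involving two permutations $\pi_p$ and $\pi_j$. Terms with $p=0$ vanish.

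Let $2^{v(p)}$ be the largest power of two dividing $p$. If $p=p(i,j)$, then $j-i<2gh$ and $h$ divides $p$, so $j-p<3g\,2^{v(p)}$. A dynamic program at column $t$ therefore needs to remember $\pi_p$ only when $0\le t-p<3g\,2^{v(p)}$. There are at most $3g$ such $p$ for each value of $v(p)$. The number of states is at most $(\mathcal N!)^{3g(1+\log_2n)}$. ∎

The error analysis uses only (3), so it also applies to the minimizer of the exact energy.

## 4 Good Continuation at Large Scales

For the first two contours put
$$x:=\frac{X^1-X^2}{\sqrt2},\qquad w:=\frac{X^1+X^2}{\sqrt2},\qquad y:=\frac{Y^1-Y^2}{\sqrt2}.$$
Then $x$ and $w$ are independent with law $\mu$, and $|y_t-x_t|\le\delta$. The junctions of this pair are the zeros of $y$.

For $T\subset[1,n-1]$ let $\sigma^T_j:=(-1)^{|T\cap[1,j)|}$. When $\mathcal N=2$, the reading with switch set $T$ has objective $\mathcal E_g(\sigma^Ty)$ plus a term independent of $T$.

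### 4.1 Pruning the Switches

Fix $0<\kappa<1$. A *run* of $T$ is a nonempty set $K$ of consecutive elements of $T$. Its *clearance* $\rho(K)$ is its distance from $(T\setminus K)\cup\{0,n\}$. A run is *removable* if
$$|K|\text{ is even}\qquad\text{and}\qquad\operatorname{diam}K\le\rho(K)^{1-\kappa}/g.$$
A set with no removable run is *reduced*. Delete removable runs one at a time by any fixed rule, recomputing runs and clearances after each deletion. The reduced set $T_0$ that remains is the *core* of $T$.

If $\sigma^{T\setminus T_0}_k=-1$, then $k$ lies between the extremes of some deleted run. That run was at least its clearance away from $T_0$, and no point of $T_0$ lay between its extremes. So when $T$ consists of zeros of $y$,
$$\sigma_k^{T\setminus T_0}=-1\ \Longrightarrow\ y\text{ has a zero within }\min\{\operatorname{dist}(k,T_0)/g,\ n^{1-\kappa}\}\text{ of }k. \tag{4}$$

### 4.2 The Cost of a Core

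Let $T_0=\{t_1<\dots<t_m\}$ be reduced, with $m\ge1$. Put $t_0=0$ and $t_{m+1}=n$. The *blocks* $B_k=(t_k,t_{k+1}]$ have lengths $r_0,\dots,r_m$.

For $b\ge0$, let $\mathcal A(T_0,b)$ be the event that some set $T$ of zeros of $y$, with core $T_0$, satisfies
$$\mathcal E_g(\sigma^Ty)\le\mathcal E_g(\sigma^{T\setminus T_0}y)+4b .$$
There are too many such $T$ for a union bound. We instead control all of them by one seminorm of the true curves.

**Proposition 4.** *There is $C_0=C_0(s)$ with the following property. For every $\kappa$ and every $g\ge g_0(s,\kappa)$ there is $C_1=C_1(s,\kappa,g)$ such that*
$$\mathbb P\big(\mathcal A(T_0,b)\big)\le e^b\,n^{\Delta}\,(C_1\delta^{1-\kappa})^m\prod_{k=0}^m r_k^{-\Delta+C_0\kappa}.$$

*Proof.* **Step 1: a change of measure.** Let $\tau=\sigma^{T_0}$. Let $S$ and $S'$ be the subsets of $[1,n]$ where $\tau=1$ and $\tau=-1$. Let $\nu$ be the centered Gaussian law with inverse covariance $A'=A_S\oplus A_{S'}$. Then
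$$\frac{d\mu}{d\nu}=\Big(\frac{D_n}{\det A'}\Big)^{1/2}e^{-\Phi},\qquad \Phi:=\sum_{i<j,\ \tau_i\ne\tau_j}A_{ij}x_ix_j. \tag{5}$$

Let $A''=\bigoplus_kA_{B_k}$, whose determinant is $\prod_kD_{r_k}$. Write $\sum'$ for the sum over pairs $i<j$ in distinct blocks of the same sign. Between such $i$ and $j$ lies a column of the opposite sign, so Proposition 1(b) bounds both $\mathbb E_\nu x_i^2$ and $\mathbb E_\nu x_j^2$ by $C(j-i)^{2H}$. By concavity of $\log\det$,
$$\log\frac{\det A''}{\det A'}\le\operatorname{tr}\big(A'^{-1}(A''-A')\big)=-2{\sum}'A_{ij}\,\mathbb E_\nu x_ix_j\le C{\sum}'(j-i)^{-2}.$$

Charge each pair to the shorter of its two blocks. Fix a block of length $r$ and consider the blocks of length at least $r$ on one side of it. All but the nearest are more than $r$ away, and together they contribute at most $r\sum_{u>r}u^{-2}\le1$.

The nearest contributes only if it has the same sign. In that case the switches between the two blocks form an even run $K$ of clearance $r$. As $T_0$ is reduced, $\operatorname{diam}K>r^{1-\kappa}/g$. The contribution is then at most
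$$\sum_{u=0}^{r-1}\frac1{\operatorname{diam}K+u}\le1+\log(2g)+\kappa\log r.$$
With Proposition 1(a), we obtain a constant $C_g=C(s,g)$ such that
$$(D_n/\det A')^{1/2}\le C_g^{\,m}\,n^\Delta\prod_kr_k^{-\Delta+C\kappa}. \tag{6}$$

**Step 2: the deleted switches.** Suppose $\mathcal A(T_0,b)$ occurs, and put $z=\sigma^{T\setminus T_0}y$. For a pair $i<j$ write $\ell=j-i$ and $p=p(i,j)$. The inequality defining the event says that
$$\widehat\Phi:=\sum_{i<j,\ \tau_p\ne\tau_j}A_{ij}z_pz_j\ge-b.$$
A pair appears in $\Phi$ or $\widehat\Phi$ only if $T_0$ meets $[p,j)$. All such pairs belong to
$$\mathcal P:=\{(i,j):1\le i<j\le n,\ T_0\cap[j-2\ell,j)\ne\emptyset\}.$$
The number of pairs in $\mathcal P$ with a given $\ell$ is at most $\sum_{k=1}^m\min\{r_k,2\ell\}$.

For a pair that appears, set
$$\alpha:=\delta+\omega_i(3\ell/g)+\omega_j(3\ell/g),\qquad\beta:=\delta+\omega_j(2\ell).$$
Since $|x|\le\delta$ on $T_0$, each of $|x_i|,|x_j|,|z_j|$ is at most $2\beta$. By (4),
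$$|z_k-x_k|\le3\delta+2\omega_k(2\ell/g)\qquad\text{for }k\in\{p,j\}.$$
Together with (3), this gives $|z_j-x_j|\le3\alpha$ and $|z_p-x_i|\le5\alpha$. Hence $|z_pz_j-x_ix_j|\le16\alpha\beta$.

If the pair appears in only one of the two sums, then $\tau_p\ne\tau_i$. So $T_0$ meets $[p,i)$, which gives $|x_i|\le\alpha$ and $|x_ix_j|\le2\alpha\beta$. In every case the pair contributes at most $18|A_{ij}|\alpha\beta$ to $|\widehat\Phi-\Phi|$. Using $2\alpha\beta\le g^H\alpha^2+g^{-H}\beta^2$ and $\delta\le1$, we obtain
$$-\Phi\le b+Cg^{-H}F(x)^2+Cg^Hm, \tag{7}$$
where
$$F(x)^2:=\sum_{(i,j)\in\mathcal P}\ell^{-2-2H}\Big[g^{2H}\omega_i(3\ell/g)^2+g^{2H}\omega_j(3\ell/g)^2+\omega_j(2\ell)^2\Big].$$
The function $F$ is a seminorm. It depends on $T_0$ but not on the deleted switches.

**Step 3: an exponential moment.** Let $\mathcal L=\sum_{k=0}^m\log(er_k)$. Proposition 1(b), applied to $x\mathbb 1_S$ and $x\mathbb 1_{S'}$, gives
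$$\mathbb E_\nu F^2\le C\sum_{\ell\ge1}\ell^{-2}\sum_k\min\{r_k,2\ell\}\le C\mathcal L.$$

Next let $f$ be supported in $S$, with $\theta_k$ and $d_k$ as in Proposition 2. The oscillation $\omega_j(\rho)$ of $f$ vanishes for $\rho<1$. For $\rho\ge1$ its square is at most $\rho\sum_{|k-j|\le\rho}\theta_k^2$, and each $k$ occurs for at most $3\rho$ centers $j$.

For each $t\in T_0$, either $t$ or $t+1$ is outside $S$. So every $k$ that occurs in $F(f)$ at separation $\ell$ has $d_k\le6\ell$. Since $g^{2H}(3\ell/g)^2\le9\ell^2$ and $2H>1$,
$$F(f)^2\le C\sum_k\theta_k^2\sum_{\ell\ge d_k/6}\ell^{-2H}\le C\sum_kd_k^{\,1-2H}\theta_k^2\le C\mathcal E(f).$$

The same holds for $S'$, so $F(x)^2\le C\langle x,A'x\rangle$. Under $\nu$, therefore, $F$ is a $C$-Lipschitz function of a standard Gaussian vector. Gaussian concentration [11] gives $c_0=c_0(s)>0$ with
$$\mathbb E_\nu e^{c_0F^2}\le2e^{2c_0\mathbb E_\nu F^2}\le e^{C\mathcal L}.$$
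These constants do not depend on $g$.

**Step 4: conclusion.** Take $g$ so large that $Cg^{-H}\le c_0\kappa$ in (7). The event $\mathcal A(T_0,b)$ implies both (7) and $|x|\le\delta$ on $T_0$. By (5), Hölder's inequality and Proposition 1(c),
$$\mathbb P\big(\mathcal A(T_0,b)\big)\le\Big(\frac{D_n}{\det A'}\Big)^{1/2}e^{b+Cg^Hm}\,e^{C\kappa\mathcal L}\,(C\delta)^{(1-\kappa)m}.$$
Now apply (6). ∎

### 4.3 Summing over Cores

Put $L:=n^{1-\kappa}$. Let $\mathcal B(b)$ be the union of the events $\mathcal A(T_0,b)$ over all reduced sets $T_0$ that meet $[L,n-L]$.

**Proposition 5.** *For every $\epsilon>0$ there are $\kappa,g,\delta_0,C$, depending only on $s$ and $\epsilon$, such that*
$$\mathbb P\big(\mathcal B(b)\big)\le Ce^b\,\delta\,n^{1-\Delta+\epsilon}\qquad\text{for }1/n\le\delta\le\delta_0\text{ and }b\ge0.$$

*Proof.* We may assume $\epsilon<\frac12$. Take $\kappa=\epsilon/(2C_0+3)$ and $g$ as in Proposition 4. Put
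$$\lambda=C_1\delta^{1-\kappa},\qquad\Delta'=\Delta-C_0\kappa\in(0,2),\qquad G=\sum_{r=1}^nr^{-\Delta'}.$$

Suppose $T_0$ has $m$ points, one of which lies in $[L,n-L]$. Its longest block has length at least $n/(m+1)$. On the other side of that point is a block of length at least $L/(m+1)$. There are at most $(m+1)^2$ choices for the indices of these two blocks. The length of the longest is determined by the others, and the second has at most $n$ possible lengths. Hence
$$\mathbb P\big(\mathcal B(b)\big)\le e^b\lambda\,n^{1+\Delta-\Delta'}L^{-\Delta'}\sum_{m\ge1}(m+1)^6(\lambda G)^{m-1}.$$
If $\lambda G\le\frac12$, the claim follows from $\delta^{-\kappa}\le n^\kappa$ and the choice of $\kappa$.

In general $G\le C_\kappa\max\{1,n^{1+\kappa-\Delta'}\}$, where $C_\kappa=\sum_rr^{-1-\kappa}$. Choose $\delta_0$ so that $C_\kappa\lambda\le\frac12$ whenever $\delta\le\delta_0$. Then $\lambda G>\frac12$ forces $C_\kappa\lambda n^{1+\kappa-\Delta'}>\frac12$. In that case $\delta n^{1-\Delta+\epsilon}$ is bounded below by a positive constant, and the claim is trivial for large $C$. ∎

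### 4.4 Planting an Undecidable Junction

For the converse we plant a junction that no observer can resolve, and show that it is hard to notice. Let $n$ be large and $J=[n/3,2n/3]$. For $t\in J$, let $\mu_t$ be the law of independent samples of $\mu_{[1,t]}$ and $\mu_{(t,n]}$ placed side by side. Then
$$\frac{d\mu_t}{d\mu}=\Big(\frac{D_tD_{n-t}}{D_n}\Big)^{1/2}e^{\Phi_t},\qquad\Phi_t:=\sum_{i\le t<j}A_{ij}x_ix_j.$$

Draw $x$ from $\mu_t$, and independently draw $w,X^3,\dots,X^{\mathcal N}$ from $\mu$. Let $Q_t$ be the resulting law of the contours, conditioned on $E_t:=\{Y^1_t=Y^2_t\}$.

The event $E_t$ implies $|x_t|\le\delta$. It occurs whenever $|x_t|\le\delta/4$ and $w_t/\sqrt2$ lies in the middle half of a pixel. Proposition 1 gives $c\le\operatorname{Var}x_t\le C$ and $\operatorname{Var}w_t\ge cn^{2H}$, so $E_t$ has probability at least $c\delta$. The average $\bar Q$ of the $Q_t$ over $t\in J$ therefore has a density $W$, relative to the prior, with
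$$W\le C\delta^{-1}n^{\Delta-1}\sum_{u\in J}e^{\Phi_u}\,\mathbb 1\{|x_u|\le\delta\}. \tag{8}$$

**Proposition 6.** *For all $\epsilon,\zeta>0$ there is $C_2=C_2(s,\epsilon,\zeta)$ such that, for large $n$ and all $0<\delta\le1$,*
$$\bar Q\big\{W>C_2\max\{1,\ \delta^{-1}n^{\Delta-1+\epsilon}\}\big\}\le\zeta.$$

*Proof.* Decreasing $\epsilon$ if necessary, assume $\Delta+\epsilon\ne1$. We prove the bound under each $Q_t$. Let
$$V_u:=\sum_{i\le\min(t,u),\ j>\max(t,u)}A_{ij}x_ix_j,$$
so that $V_t=\Phi_t$.

For $u\ne t$, multiplying $\mu_t$ by $e^{\Phi_u-V_u}$ cuts one of its two pieces into parts of lengths $r=|u-t|$ and $r'\ge n/3$. The result is $(D_{r+r'}/(D_rD_{r'}))^{1/2}\le Cr^{-\Delta}$ times the law of three independent pieces. Under that law, $|x_t|\le\delta$ and $|x_u|\le\delta$ both hold with probability at most $C\delta^2$. Thus
$$\mathbb E_{Q_t}\big[e^{\Phi_u-V_u}\mathbb 1\{|x_u|\le\delta\}\big]\le C\delta\,|u-t|^{-\Delta}. \tag{9}$$

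It remains to control $V_u$. For a set $\mathcal R$ of pairs $i\le t<j$, put $\|\mathcal R\|=\sum_{\mathcal R}(j-i)^{-2}$. We claim that
$$\mathbb E_{Q_t}\Big(\sum_{\mathcal R}|A_{ij}x_ix_j|\Big)^2\le C\|\mathcal R\|^2,\qquad\mathbb E_{Q_t}\Big(\sum_{\mathcal R}A_{ij}x_ix_j\Big)^2\le C\|\mathcal R\|. \tag{10}$$

Under $Q_t$ the two pieces of $x$ remain independent, and the right piece keeps its law. The left piece is $x_t$ times a fixed vector, plus an independent centered remainder. Conditioning changes only the law of $x_t$, and makes $|x_t|\le1$. So the second-moment matrix of the left piece grows by at most a constant factor. In particular $\|x_ix_j\|_2\le C(j-i)^{2H}$, and the triangle inequality gives the first bound in (10).

For the second bound it now suffices to work under $\mu_t$. There the sum is $\langle\xi,M\xi'\rangle$ for a matrix $M$ and independent standard Gaussian vectors $\xi,\xi'$. Its second moment is
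$$\|M\|_{\rm HS}^2\le\|M\|_{\rm op}\|M\|_{\rm tr}$$
(see [15] for related estimates). Each pair contributes a rank-one matrix of norm at most $C(j-i)^{-2}$, so $\|M\|_{\rm tr}\le C\|\mathcal R\|$. For $f$ and $f'$ of unit energy, supported in $[1,t]$ and $(t,n]$, Proposition 2 gives
$$\sum_{i\le t<j}|A_{ij}f_if'_j|\le C\sum_{i\le t}\frac{f_i^2}{(t+1-i)^{1+2H}}+C\sum_{j>t}\frac{f_j'^2}{(j-t)^{1+2H}}\le C.$$
Hence $\|M\|_{\rm op}\le C$, which proves (10).

On each side of $t$, group the columns $u\in J$ by the integer
$$l=\Big\lfloor\Big(\log\frac n{1+|u-t|}\Big)^{1/2}\Big\rfloor.$$
For one member of a group, the pairs defining $V_u$ have $\|\mathcal R\|\le C(l+1)^2$. The pairs that enter or leave as $u$ moves through the group have $\|\mathcal R\|\le C(l+1)$. Apply the second bound of (10) to the former and the first bound to the latter. This gives $\mathbb E_{Q_t}\max V_u^2\le C(l+1)^2$, the maximum being over the group.

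The series $\sum_l(l+1)^2(K_0+\epsilon l^2)^{-2}$ tends to zero as $K_0\to\infty$. By Chebyshev's inequality there is thus $K_0=K_0(s,\epsilon,\zeta)$ such that, with $Q_t$-probability at least $1-\zeta/2$,
$$V_u\le K_0+\epsilon\log\frac n{1+|u-t|}\qquad\text{for all }u\in J.$$
Insert this in (8), and apply Markov's inequality using (9). With $Q_t$-probability at least $1-\zeta$,
$$W\le C(s,\epsilon,\zeta)\,n^{\Delta-1+\epsilon}\Big(\delta^{-1}+\sum_{r=1}^nr^{-\Delta-\epsilon}\Big).$$
The last sum is $O(1)$ if $\Delta+\epsilon>1$, and $O(n^{1-\Delta-\epsilon})$ otherwise. ∎

## 5 Results

**Result 1 (The error law).** *Let $1<s<3/2$ and $\eta,\epsilon>0$.*

*(a) For each $\mathcal N\ge2$ there is $c>0$ such that, for all large $n$ and all $0<\delta\le1$,*
$$\mathrm{err}^*\ge c\,\min\{1,\ \delta\,n^{1-s^2/2-\epsilon}\}.$$

*(b) Let $\mathcal N=2$. There are $g$ and $\delta_0>0$, depending only on $s$ and $\epsilon$, and $C=C(s,\epsilon,\eta)$, such that for $1/n\le\delta\le\delta_0$,*
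$$\mathrm{err}_g\le C\,\delta\,n^{1-s^2/2+\epsilon}.$$

*Proof.* (a) Exchange the first two contours to the right of $t$. This negates $x$ on $(t,n]$, so it preserves $Q_t$. On $E_t$ it also preserves $U$. Let $\mathcal D_t$ be the event that the exchanged family is more than $2\eta n^H$ from the original. On $\mathcal D_t$, any estimator fails for at least one of the two families. Its failure probability under $Q_t$ is therefore at least $Q_t(\mathcal D_t)/2$.

Let $i=\lfloor n/6\rfloor$ and $j=\lfloor5n/6\rfloor$. The event $\mathcal D_t$ occurs if $|x_i|$, $|x_j|$ and all the $|X^a_i-X^1_i|$ with $a\ge3$ exceed $2\eta n^H$. Given $x_t$ and $w$, the variables $x_i,x_j,X_i^3,\dots,X_i^{\mathcal N}$ are independent Gaussians. By Proposition 1(c), each has variance at least $cn^{2H}$. So $Q_t(\mathcal D_t)\ge4\zeta$ for some $\zeta=\zeta(s,\eta,\mathcal N)>0$.

Every estimator thus fails with $\bar Q$-probability at least $2\zeta$. Let $\Omega$ be the bound on $W$ in Proposition 6. Then
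$$\mathbb P(\text{failure})\ge\Omega^{-1}\,\bar Q(\text{failure},\ W\le\Omega)\ge\zeta/\Omega.$$

(b) Take the parameters of Proposition 5. Let $T$ be the switch set of the filter's output, and let $T_0$ be its core. Cancelling $T_0$ cannot lower the objective. So outside $\mathcal B(0)$ the core misses $[L,n-L]$, and $\sigma^{T_0}$ is constant on that interval.

By (4), after relabeling, the output differs from $(Y^1,Y^2)$ only at columns within $L+1$ of a zero of $y$. Here we count the zeros $0$ and $n+1$. The distance from $(X^1,X^2)$ is therefore at most $3\delta+2\max_k\omega_k(L+1)$. By Proposition 1(b), this exceeds $\eta n^H$ with probability at most $Cn\exp(-cn^{2\kappa H})$. Since $\delta\ge1/n$, that term is absorbed in the bound of Proposition 5. ∎

**Result 2 (The threshold for good continuation).** *Fix $\mathcal N\ge2$ and $\eta>0$.*

*(a) If $\sqrt2<s<3/2$, there are $g$ and $\delta_0>0$, depending only on $s$, such that for every fixed $\delta\le\delta_0$,*
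$$\lim_{n\to\infty}\mathrm{err}_g=0.$$
*The filter takes polynomially many arithmetic operations in $n$.*

*(b) If $1<s<\sqrt2$, there is $c>0$ such that $\liminf_{n\to\infty}\mathrm{err}^*\ge c$ for every fixed $0<\delta\le1$.*

*Proof.* Part (b) is Result 1(a) with $\epsilon<1-\Delta$. For (a), take the parameters of Proposition 5 with $\epsilon=(\Delta-1)/2$. The running time is Proposition 3. We bound the error by showing that different pairs of contours meet in different places.

Fix $\zeta>0$ and $H'\in(\frac12,H)$. By Proposition 1(b) and Kolmogorov's criterion, there is $\Lambda$, independent of $n$, such that with probability at least $1-\zeta$,
$$|X^a_i-X^a_j|\le\Lambda n^H(|i-j|/n)^{H'}\qquad\text{for all }a,i,j. \tag{11}$$
Choose $\chi\in(0,\frac14)$ with $\Lambda(2\chi)^{H'}\le\eta/4$. For large $n$, (11) makes every reading accurate on the columns within $2\chi n$ of $0$ or $n+1$. Cut $[\chi n,(1-\chi)n]$ into $q$ nearly equal intervals at columns $u_0<\dots<u_q$.

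Suppose (11) holds and contours $a,a'$ have a junction within $\psi n$ of $u_k$. Then
$$|X^a_{u_k}-X^{a'}_{u_k}|\le\delta+2\Lambda\psi^{H'}n^H.$$
The heights in column $u_k$ are independent, with variance at least $c(\chi n)^{2H}$. The height differences of two distinct pairs are linearly independent. So for large $n$, and with $C'$ independent of $q$ and $\psi$:

- the probability that (11) holds and some interval contains junctions of two distinct pairs is at most $C'q^{1-2H'}$;
- the probability that (11) holds and some junction is within $\psi n$ of a cut is at most $C'q\psi^{H'}$.

Choose $q$ and then $\psi$ to make both at most $\zeta$. Assume from now on that (11) holds and neither event occurs.

Consider an interval $I=[u_k,u_{k+1}]$ whose junctions belong to, say, contours 1 and 2. At every switch of the output in $I$, the permutation $\pi_{t+1}\pi_t^{-1}$ transposes these two. Let $T$ be the set of these switches, with core $T_0$. Cancel $T_0$ and compare the two objectives term by term.

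A term with $j-i\le\psi n/2$ changes only if $[p(i,j),j)$ meets $T_0$. In that case both of its columns lie in $I$. Its change then equals the change in the corresponding term when $\mathcal E_g(\sigma^Ty)$ is replaced by $\mathcal E_g(\sigma^{T\setminus T_0}y)$.

By (11), all heights are $O(n^H)$. In each of the four sums being compared, the remaining terms therefore have total absolute value
$$O(n^{2H})\sum_{\ell>\psi n/2}n\,\ell^{-2-2H}\le b,$$
where $b$ does not depend on $n$. Since the output is a minimizer, a nonempty $T_0$ implies $\mathcal A(T_0,b)$. For large $n$ it then implies $\mathcal B(b)$ for this pair. By Proposition 5, the probability that $\mathcal B(b)$ occurs for any pair is $O(n^{-\epsilon})$.

Otherwise every interval has an empty core, and so an even number of switches. Hence $\pi_{u_0}=\dots=\pi_{u_q}$. By (4), between the cuts the output departs from this labeling only by exchanging two contours within $L=o(n)$ of one of their junctions. By (11), the resulting error is $o(n^H)$. Thus $\limsup\mathrm{err}_g\le3\zeta$, and $\zeta$ was arbitrary. ∎

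We have assumed a noise-free CIRF. Suppose instead that we observe $U$ plus white Gaussian noise of variance $\sigma_N^2$, as in [1]. The lower bounds hold at every noise level, since independent noise cannot help. The upper bounds persist when $\sigma_N^2\le1/(100\log n)$. Indeed, for $\delta\ge1/n$ there are $O(n^5)$ states with height and slope at most $2n$ in absolute value. Rounding the measurements at those states recovers $U$, except with probability $O(n^{-7})$. We do not prove recovery at a fixed positive noise level.

## 6 Conclusion

For fractional Gaussian contours with $1<s<3/2$ on a fine enough grid, we have located the smoothness at which an image of curves begins to determine the curves. Above $s=\sqrt2$, good continuation recovers them by a dynamic program that remembers only $O(\log n)$ earlier columns. Below $\sqrt2$, no method is reliable at any fixed pixel height. For two contours in that range, Result 1 shows that the critical pixel height is $n^{-(1-s^2/2)+o(1)}$.

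Three questions remain. We have not decided the case $s=\sqrt2$. Our recovery proof needs $\delta\le\delta_0(s)$, so it does not cover coarse pixels or the continuum limit of the contours. Finally, the degree of our polynomial running time depends on $\mathcal N$ and grows as $s$ decreases to $\sqrt2$. We do not know whether the $O(n\log n)$ cost of the Volterra filters of [1] can be kept all the way to the threshold.

## References

1. J. August. Volterra filtering of noisy images of curves. In *European Conf. on Computer Vision*, 2002.
2. J. Barnes and P. Hut. A hierarchical O(N log N) force-calculation algorithm. *Nature*, 324:446–449, 1986.
3. N. Berestycki. An elementary approach to Gaussian multiplicative chaos. *Electronic Communications in Probability*, 22, 2017.
4. A. Böttcher and H. Widom. Two elementary derivations of the pure Fisher–Hartwig determinant. *Integral Equations and Operator Theory*, 53:593–596, 2005.
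5. J. Ding, Y. Wu, J. Xu, and D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. *Probability Theory and Related Fields*, 187, 2023.
6. B. Dyda. A fractional order Hardy inequality. *Illinois Journal of Mathematics*, 48:575–588, 2004.
7. J. Fröhlich and T. Spencer. The phase transition in the one-dimensional Ising model with 1/r² interaction energy. *Communications in Mathematical Physics*, 84:87–101, 1982.
8. C. Garban and A. Sepúlveda. Statistical reconstruction of the GFF and KT transition. *Journal of the European Mathematical Society*, 26, 2024.
9. J. Z. Imbrie and C. M. Newman. An intermediate phase with slow decay of correlations in one dimensional 1/|x−y|² percolation, Ising and Potts models. *Communications in Mathematical Physics*, 118:303–336, 1988.
10. D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567, 2021.
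11. M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
12. A. Lodhia, S. Sheffield, X. Sun, and S. S. Watson. Fractional Gaussian fields: a survey. *Probability Surveys*, 13:1–56, 2016.
13. E. McCulloch and A. Nahum. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144, 2026.
14. D. Mumford. Elastica and computer vision. In *Algebraic Geometry and Its Applications*, pages 491–506. Springer, 1994.
15. I. Norros and E. Saksman. Local independence of fractional Brownian motion. arXiv:0711.4809, 2007.
16. N. Ofir, M. Galun, S. Alpert, A. Brandt, B. Nadler, and R. Basri. On detection of faint edges in noisy images. arXiv:1706.07717, 2017.
17. A. L. Yuille and J. M. Coughlan. Fundamental limits of Bayesian inference: order parameters and phase transitions for road tracking. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(2):160–173, 2000.
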